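# Conditionally Tight Time Exponents for Approximating a Quadratic Euclidean 2-Clustering Problem on Boolean and Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of splitting $N$ points of $\mathbb R^q$ into two clusters of prescribed sizes under the sum-of-squares criterion, with one center fixed at the origin, is studied for subsets of $\{0,\dots,D\}^q$. A $(1+\varepsilon)$-approximate solution is found in time $2^{O(E)}(qN)^{O(1)}$, where $E=q\min\{\log(1+\frac1{q\varepsilon}),\,q\log(D+1)\}$. Under the Gap Exponential Time Hypothesis, this exponent is shown to be optimal up to a constant factor for growing dimension $q\le1/\varepsilon$. The ordinary Exponential Time Hypothesis (ETH) suffices if $\varepsilon\le q^{-5}$. In particular, under ETH, exact solution on subsets of the Boolean cube takes time $2^{\Theta(q^2)}$. The same bounds hold for the 2-means problem.

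**Keywords:** 2-clustering, given center, Boolean data, approximation scheme, Exponential Time Hypothesis, lower bound.

## INTRODUCTION

This paper concerns a strongly NP-hard problem of dividing a finite Euclidean point set into two clusters. One cluster is charged the squared distances to its centroid, and the other the squared distances to the origin. The aim is to determine how the cost of approximating this problem depends on the dimension, the accuracy, and the range of the coordinates taken together.

Kel'manov and Khandeev [1] proved two complementary results. If the dimension is part of the input, there is no fully polynomial-time approximation scheme (FPTAS) unless P = NP, even for integer data. If the dimension is fixed, a grid search gives an FPTAS, but the size of the grid grows like $(q/\varepsilon)^{q/2}$. It is natural to ask how much of this growth is necessary, especially when the coordinates are small integers such as binary attributes or pixel intensities.

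We answer this question up to a constant factor in the exponent, for growing dimension and under standard hypotheses on satisfiability. The main part is a lower bound. It encodes a formula with $\Omega(q^2)$ variables by distinct vertices of the $q$-dimensional Boolean cube. The bound also applies to the two-cluster case of Minimum Sum-of-Squares Clustering (MSSC), that is, to 2-means.

Section 1 states the problems and the results. Sections 2 and 3 prove the lower bound, and Sections 4 and 5 give the matching algorithm.

## 1. STATEMENT OF THE PROBLEMS, KNOWN AND NEW RESULTS

Logarithms are binary, and $\bar y(\mathcal C)$ denotes the centroid of $\mathcal C$.

**Problem 1** (given center and cluster sizes). For an $N$-element set $\mathcal Y\subset\mathbb R^q$ and an integer $1\le M\le N$, find $\mathcal C\subseteq\mathcal Y$ with $|\mathcal C|=M$ that minimizes
$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2=\sum_{y\in\mathcal Y}\|y\|^2-\frac1M\Big\|\sum_{y\in\mathcal C}y\Big\|^2.\tag{1.1}$$

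**Problem 2** (MSSC with two clusters). Split $\mathcal Y$ into two nonempty clusters of arbitrary sizes so as to minimize the sum of squared distances from the points to the centroids of their clusters.

Problem 1 has a 2-approximation algorithm with running time $O(qN^2)$ [2] and an approximation scheme with running time $O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ [3]. It can be solved exactly in $O(q^2N^{2q})$ time, and in $O(qN(2MD+1)^q)$ time for integer coordinates bounded by $D$ [4]. The scheme of [1] takes
$$O\big(qN^2(\sqrt{2q/\varepsilon}+1)^q\big)\tag{1.2}$$
time. The exponential factor was reduced to $(O(1)/\varepsilon)^{q/2}$ in [5]. Problem 2 can be solved exactly in $N^{O(q)}$ time [6] and approximated by a randomized algorithm in $2^{\tilde O(1/\varepsilon)}(qN)^{O(1)}$ time [7].

The closest lower bounds concern the longest vector sum problem, which is related to Problem 1 through (1.1). Under ETH, it has no exact algorithm with running time $f(q)N^{o(q)}$ [8]. Approximation schemes whose degree in the input length and $1/\varepsilon$ is $o(q/\log q)$ are excluded in [9], and degree $o(q)$ is excluded by Cao et al. (see [8, Section 1.2]). A reduction from the clique problem to exact $k$-means, including $k=2$, is given in [10].

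These reductions use coordinates of growing range. A bound with an arbitrary factor $f(q)$ cannot hold for bounded $D$, since $N\le(D+1)^q$. For high-dimensional $k$-means, lower bounds almost exponential in $k/\varepsilon$ are proved in [11, 12], and the case $k=2$ with $1/\varepsilon$ of order $N$ is discussed in [11, Section 2.1].

Put
$$E(q,\varepsilon,D)=q\min\Big\{\log\Big(1+\frac1{q\varepsilon}\Big),\ q\log(D+1)\Big\}.\tag{1.3}$$
We show that both problems can be approximated on subsets of $\{0,\dots,D\}^q$ in time $2^{O(E)}(qN)^{O(1)}$ (Theorem 2 and Remark 2). The main result, Theorem 1, is a matching conditional lower bound $2^{\Omega(E)}$ for growing $q\le1/\varepsilon$. For Boolean data this gives the following picture.

| Accuracy | Logarithm of the optimal time, apart from polynomial factors | Hypothesis |
|---|---|---|
| $1/\varepsilon=q$ | $\Theta(1/\varepsilon)$ | Gap-ETH |
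| $q\le1/\varepsilon\le q^5$ | $\Theta\big(q\log(1+\frac1{q\varepsilon})\big)$ | Gap-ETH |
| $q^5\le1/\varepsilon\le2^q$ | $\Theta(q\log(1/\varepsilon))$ | ETH |
| $1/\varepsilon\ge2^q$, or exact solution | $\Theta(q^2)$ | ETH |

Thus the exponent in (1.2) has the right order, already on Boolean data, when $q^{1+\Omega(1)}\le1/\varepsilon\le2^{O(q)}$. Near $1/\varepsilon=q$ it can be reduced by a factor of order $\log q$ and no more. For $q>1/\varepsilon$, the quantity $E$ remains of order $1/\varepsilon$.

We use the hypotheses in the following form. A *formula of size $v$* is a 3-CNF formula $\varphi$ with at most $v$ variables and at most $v$ clauses, in which each variable occurs at most $\Delta$ times. Here $\Delta\ge3$ is a constant, on which all implied constants in Sections 2 and 3 may depend. Let $\nu(\varphi)$ be the least number of clauses violated by an assignment.

**ETH** [13]. For some $\Delta$ and $c>0$, satisfiability of formulas of size $v$ cannot be decided in time $O(2^{cv})$.

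**Gap-ETH** [14, 15]. For some $\Delta$ and $c,\gamma>0$, the cases $\nu(\varphi)=0$ and $\nu(\varphi)\ge\gamma v$ cannot be distinguished in time $O(2^{cv})$.

The restriction to bounded occurrence is standard [13, 16].

## 2. FOUNDATIONS OF THE REDUCTION

We first pack a formula of size at most $dk$ into $2d$ integers of $O(k)$ bits, subject to tests of the form $\langle a,x\rangle\in\mathcal S$. Each test is expressed by a sum of terms $|\langle a,x\rangle-m|$. Working with such sums, which are support functions of zonotopes, is also the approach of [8]. With unrestricted coordinates, each term could be represented by the point $(a,-m)$.

The difficulty is to write $m$ with small coordinates. Replacing large numbers by their digits is familiar from integer programming [17]. Here, however, the digits create new directions in which a sum of points can grow. We therefore write $4m$ as a difference $r'-r$ in all possible ways. The digits of $r$, and those of $r'$, then behave like noise whose distribution does not depend on $m$.

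The vectors $a$ are written using rows of a Hadamard matrix (compare [18]). This makes them long enough to dominate the noise of all tests together. Hence all tests can share the same digit coordinates, and dimension $O(d+k)$ is enough.

### Linear tests

Fix a formula $\varphi$ of size $v$ and an integer $1\le k\le v$. Put
$$d=\lceil v/k\rceil,\qquad\kappa=3\Delta k,\qquad T=16^k.$$
A *test* is a pair $(a_j,\mathcal S_j)$ with $a_j\in\mathbb R^{2d}$ and $\mathcal S_j\subseteq\{-T,\dots,T\}$. Let $\pi_j(\sigma)=0$ for $\sigma\in\mathcal S_j$ and $\pi_j(\sigma)=1/2$ otherwise. Define
$$\psi_j(s)=\min_{\sigma\in\{-T,\dots,T\}}\{(s-\sigma)^2+\pi_j(\sigma)\},\qquad s\in\mathbb R.$$

**Lemma 1.** *In time $(v2^k)^{O(1)}$ one can construct $J$ tests, where $d\kappa\le J\le2d\kappa$, with the following properties.*

1. *Each $a_j$ is nonzero, and each of its two halves of length $d$ is zero or a signed coordinate vector. Moreover, $\sum_j\langle a_j,x\rangle^2=\kappa\|x\|^2$ for all $x$.*
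2. *If $\varphi$ is satisfiable, some $x$ satisfies $\langle a_j,x\rangle\in\mathcal S_j$ for all $j$.*
3. *For every $x\in\mathbb R^{2d}$, we have $\sum_j\psi_j(\langle a_j,x\rangle)\ge\nu(\varphi)/9$.*

**Proof.** Divide the variables into $d$ groups of size at most $k$, and do the same with the clauses. Write $x=(x_1,\dots,x_d,x'_1,\dots,x'_d)$. Call $x_i$ *legal* if $x_i\in\{0,\dots,4^k-1\}$, and call $x'_i$ legal if $x'_i/4^k$ lies in this set.

The base-4 digits of a legal $x_i$ assign values to the variables of group $i$, a nonzero digit meaning "true". The digits of $x'_i/4^k$ select one literal in each clause of group $i$, through a fixed map from $\{0,1,2,3\}$ onto the literals of that clause.

Consider an occurrence of a variable of group $i$ in a clause of group $i'$. For legal values, the sum $x_i+x'_{i'}$ determines both summands. Introduce a test on this sum that allows exactly the sums of those legal pairs for which the occurrence is either not selected or is a true literal. Introduce also a test on $x_i-x'_{i'}$ that allows all of $\{-T,\dots,T\}$. Finally, if an unknown is involved in $n\le\Delta k$ occurrences, add $\kappa-2n\ge n$ copies of the test that it is legal.

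The mixed products in the squares of the sums and differences cancel. This gives property 1, and taking the trace gives the bounds on $J$. For property 2, encode a satisfying assignment and select a true literal in every clause.

For property 3, round each unknown to a nearest legal value. The resulting assignment violates at least $\nu(\varphi)$ clauses, so at least $\nu(\varphi)$ sum tests fail at the rounded point. Attach to each of them its own copy of the legality test for each of its two unknowns.

Suppose that all three tests in such a triple have $\psi_j(\langle a_j,x\rangle)<1/9$. Then both unknowns are less than $1/3$ from their rounded values, and their sum is less than $1/3$ from an allowed integer. The rounded sum must equal that integer, a contradiction. So each of these disjoint triples contributes at least $1/9$. This proves Lemma 1.

For $\sigma=-T+1,\dots,T$, put
$$m_{j\sigma}=\sigma-\tfrac12+\tfrac12\big(\pi_j(\sigma)-\pi_j(\sigma-1)\big),\qquad\Phi_j(s)=\sum_{\sigma=-T+1}^{T}|s-m_{j\sigma}|.$$
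Note that $\sigma-1<m_{j\sigma}<\sigma$ and that $4m_{j\sigma}$ is an integer.

**Lemma 2.** *We have $\Phi_j(s)=s^2+c_j-\psi_j(s)$ with a constant $c_j\in[0,3T^2]$. For every bounded random variable $\zeta$ with zero mean,*
$$\mathbb E\,\Phi_j(s+\zeta)\le s^2+c_j-\tfrac12\psi_j(s)+2\,\mathbb E\zeta^2.\tag{2.1}$$

**Proof.** The function $s^2-\psi_j(s)$ is the upper envelope of the lines $2\sigma s-\sigma^2-\pi_j(\sigma)$. Consecutive lines meet at the increasing points $m_{j\sigma}$. The slope of the envelope therefore starts at $-2T$ and rises by 2 at each of these points, as does the slope of $\Phi_j$. The two functions differ by the constant $c_j=\Phi_j(0)+\psi_j(0)\in[0,3T^2]$.

The inequality $(s-\sigma)^2\le2(s+\zeta-\sigma)^2+2\zeta^2$ gives $\psi_j(s+\zeta)\ge\frac12\psi_j(s)-\zeta^2$. Together with $\mathbb E(s+\zeta)^2=s^2+\mathbb E\zeta^2$, this yields (2.1) and proves Lemma 2.

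### The point set

Fix also an integer $D\ge1$ and a rational $\gamma\in[1/v,1]$. Choose the parameters in the following order:

- $K=80$, and $L$ is the least power of two with $L\ge32Kd$;
- $B$ is the largest power of two not exceeding $\min\{D+1,2^k\}$;
- $P=B^p$ is the least power of $B$ with $P\ge576\,T^3J/(\gamma v)$;
- $Q=\kappa L(B-1)/4$, and $g$ is the least power of two with $B^g/(2g)\ge JL/2+QP^2$.

Put
$$A=2gLP,\qquad\rho=2\kappa LA,\qquad N_0=QPA=\rho(B-1)P/8.\tag{2.2}$$
Since $v\le J\le2d\kappa$, we have
$$P\ge576\,T^3,\qquad\frac J{\kappa L}\le\frac1{16K}.\tag{2.3}$$

All coordinates will belong to $\Gamma=\{2i/(B-1)-1:\ i=0,\dots,B-1\}$. This subset of $[-1,1]$ is symmetric, contains $\pm1$, and does not contain 0. A point consists of five blocks, of lengths $2L,p,p,K,g$. Denote the total length by $q_1$.

*Block 1.* Let $H_1,\dots,H_L$ be the rows of the Sylvester–Hadamard matrix of order $L$. Put
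$$Ux=\Big(\sum_{i\le d}x_iH_i,\ \sum_{i\le d}x'_iH_i\Big),$$
so that $\langle Ua,Ux\rangle=L\langle a,x\rangle$. When convenient, $Ux$ is extended by zeros to the other blocks. The index $f$ always ranges over $L/2<f\le L$. If one half of $Ua_j$ is zero, let $W_{jf}$ equal $H_f$ on that half and zero on the other. Otherwise let $W_{jf}=0$. Then $Ua_j\pm W_{jf}\in\{\pm1\}^{2L}$, and $W_{jf}$ is orthogonal to the range of $U$.

*Blocks 2 and 3.* The indices $r,r'$ always range over $\{0,\dots,P-1\}$. If $r$ has base-$B$ digits $r_0,\dots,r_{p-1}$, put $\beta(r)=(2r_i/(B-1)-1)_i\in\Gamma^p$. For $w=(1,B,\dots,B^{p-1})$,
$$\langle\beta(r)-\beta(r'),w\rangle=2(r-r')/(B-1).\tag{2.4}$$
Define $\eta(r,r')$ by replacing coordinate $i$ of $\beta(r)$ with 1 if $B^i\le r'<2B^i$. There is at most one such $i$. If there is none, put $\eta(r,r')=\beta(r)$. The mean of $\eta(r,r')$ over all pairs is $w/P$.

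*Block 4.* This block uses the orthogonal vectors $\mathbf 1=(1,\dots,1)$ and $b=(1,-1,\dots,1,-1)$ of $\mathbb R^K$.

*Block 5.* This block makes the points distinct. The rows of the Sylvester–Hadamard matrix of order $g$ and their negatives form a group under coordinatewise multiplication. It acts freely on $\Gamma^g$, with $B^g/(2g)$ symmetric orbits of size $2g$. Assign pairwise different orbits $\mathcal O_{jf}$ to the pairs $(j,f)$ and $\mathcal O_{nrr'}$ to the triples $(n,r,r')$ with $1\le n\le Q$.

For each $j$ and $\sigma$, let $\mathcal X_{j\sigma}$ consist of all *test points*
$$\big(Ua_j+\omega W_{jf},\ \beta(r),\ \beta(r'),\ \omega b,\ \tau\big),\qquad\omega=\pm1,\quad\tau\in\mathcal O_{jf},\quad r'-r=4m_{j\sigma}.$$
Their number lies between $(1-4T/P)A$ and $A$. Add all *anchor points*
$$\big(\omega(H_f,H_f),\ \eta(r,r'),\ -\eta(r,r'),\ \mathbf 1,\ \tau\big),\qquad\omega=\pm1,\quad1\le n\le Q,\quad\tau\in\mathcal O_{nrr'}.$$
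There are $N_0$ anchors. Their mean is $e+\xi$, where
$$e=(0,0,0,\mathbf 1,0),\qquad\xi=(0,w/P,-w/P,0,0),\qquad\|\xi\|\le1,\quad\|\xi\|_1\le2.$$

Let $\mathcal X$ be the set of all test and anchor points. Put $M=|\mathcal X|$ and $\mathcal Z=\mathcal X\cup(-\mathcal X)$.

The listed points are distinct, because the orbit of the last block and the other blocks determine all indices. Negation preserves the orbit, but reverses the component $Ua_j$ of a test point and the fourth block of an anchor. Hence $|\mathcal Z|=2M$. By (2.2) and (2.3),
$$N_0\le M\le N_0+2TJA\le1.01N_0.\tag{2.5}$$

For a vector $\theta=(\theta_1,\dots,\theta_5)$ and a point $y\in\mathcal X_{j\sigma}$, write $\langle y-Ua_j,\theta\rangle=\zeta_1+\zeta_2$, where
$$\zeta_1=\omega\big(\langle W_{jf},\theta_1\rangle+\langle b,\theta_4\rangle\big)+\langle\beta(r),\theta_2\rangle+\langle\tau,\theta_5\rangle,\qquad\zeta_2=\langle\beta(r'),\theta_3\rangle.$$
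Expectations of functions of $\zeta_1,\zeta_2$ are taken with $\omega,f,r,r'$ independent and uniform, and with $\tau$ uniform in $\mathcal O_{jf}$. The condition $r'-r=4m_{j\sigma}$ is not imposed, so these expectations do not depend on $\sigma$.

**Lemma 3.** *For every $\theta$, the following statements hold.*

1. *For $i=1,2$ and every function $\phi\ge0$, we have $\sum_{y\in\mathcal X_{j\sigma}}\phi(\zeta_i)\le A\,\mathbb E\phi(\zeta_i)$.*
2. *$\mathbb E\zeta_1=\mathbb E\zeta_2=0$ and $\mathbb E\zeta_1^2+\mathbb E\zeta_2^2\le2K\|\theta\|^2$.*
3. *If $\theta\perp e$ and $y$ is a uniformly random anchor, then $\mathbb E\langle y,\theta\rangle^2\le4\|\theta\|^2$.*

**Proof.** A point of $\mathcal X_{j\sigma}$ is determined by $(\omega,f,\tau,r)$, and also by $(\omega,f,\tau,r')$. There are $A$ tuples of either kind, which gives statement 1.

For a vector $z$ of the appropriate length, orthogonality of Hadamard rows gives
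$$\mathbb E\langle H_f,z\rangle^2\le2\|z\|^2,\qquad\mathbb E\langle\tau,z\rangle^2\le\|z\|^2,$$
where $\tau$ is uniform in any orbit. Also $\mathbb E\tau=0$. The coordinates of $\beta(r)$ are independent, centered, and bounded by 1, so $\mathbb E\langle\beta(r),z\rangle^2\le\|z\|^2$. The same second-moment bound holds for $\eta(r,r')$: for fixed $r'$, its coordinates are independent and at most one is not centered.

Given $f$, the three summands of $\zeta_1$ are independent and centered. The first has second moment at most $4\|\theta_1\|^2+2K\|\theta_4\|^2$ after averaging over $f$. This gives statement 2.

For an anchor and $\theta\perp e$, block 4 contributes nothing. The contributions of block 1, of blocks 2 and 3, and of block 5 are uncorrelated, and the first and last are centered. Their second moments are at most $4\|\theta_1\|^2$, $\|\theta_2-\theta_3\|^2$, and $\|\theta_5\|^2$. This gives statement 3 and proves Lemma 3.

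### The basic estimates

Define
$$F(u,\lambda)=\sum_{y\in\mathcal Z}|\langle y,u\rangle+\lambda|-\|u\|^2,$$
$$R=N_0^2(K+\|\xi\|^2)+2\rho A\sum_jc_j,\qquad G=\frac{\rho A\gamma v}{18}.$$
The shift $\lambda$ is needed only for Problem 2.

Every $u\in\mathbb R^{q_1}$ has a unique representation
$$u=\frac\rho LUx+N_0\Big(\frac\alpha Ke+\xi+\theta\Big),\tag{2.6}$$
where $\theta$ is orthogonal to $e$ and to the range of $U$. Put $s_j=\langle a_j,x\rangle$. By Lemma 1 and (2.2),
$$\|u\|^2=2\rho A\sum_js_j^2+N_0^2\Big(\frac{\alpha^2}K+\|\xi+\theta\|^2\Big).\tag{2.7}$$
By (2.2) and (2.4), for $y\in\mathcal X_{j\sigma}$,
$$\langle y,u\rangle=\rho(s_j-m_{j\sigma})+N_0(\zeta_1+\zeta_2).\tag{2.8}$$
For an anchor $y$,
$$\langle y,u\rangle=N_0\big(\alpha+\langle y,\xi\rangle+\langle y,\theta\rangle\big).\tag{2.9}$$

**Lemma 4.** *If $\varphi$ is satisfiable, then $F(u,0)\ge R-G$ for some $u$.*

**Proof.** In (2.6) take $\alpha=K$, $\theta=0$, and $x$ from property 2 of Lemma 1. Then $\Phi_j(s_j)=s_j^2+c_j$. Since $|s_j|\le T$, we also have $\Phi_j(s_j)\le4T^2$.

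The anchors and their negatives contribute at least $2N_0^2(K+\|\xi\|^2)$ to the sum in $F$. The test points and their negatives contribute at least $2\rho A(1-4T/P)\sum_j\Phi_j(s_j)$. Subtracting (2.7), we obtain
$$F(u,0)\ge R-32\rho AT^3J/P\ge R-G.$$
This proves Lemma 4.

**Lemma 5.** *If $\nu(\varphi)\ge\gamma v$, then for all $u$ and all $|\lambda|\le10N_0$,*
$$F(u,\lambda)\le R-2G+\frac{\lambda^2}{4K}.$$

**Proof.** Since $F(-u,\lambda)=F(u,\lambda)$, we may assume $\alpha\ge0$. The sum in $F$ equals $2\sum_{y\in\mathcal X}\mathbb E|\langle y,u\rangle\pm\lambda|$, where the sign is random and independent of everything else.

*Test points.* Put $Z_1=(N_0\zeta_1\pm\lambda)/\rho$ and $Z_2=N_0\zeta_2/\rho$. By (2.8) and the triangle inequality,
$$|\langle y,u\rangle\pm\lambda|\le\frac\rho2\big(|s_j+2Z_1-m_{j\sigma}|+|s_j+2Z_2-m_{j\sigma}|\big).$$
Apply statement 1 of Lemma 3 to each term. The distributions do not depend on $\sigma$, so summation over $\sigma$ produces $\Phi_j$. By (2.1), the contribution of all test points and their negatives is at most
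$$\rho A\sum_j\sum_{i=1}^2\mathbb E\,\Phi_j(s_j+2Z_i)\le2\rho A\sum_j\Big(s_j^2+c_j-\tfrac12\psi_j(s_j)+4\,\mathbb E(Z_1^2+Z_2^2)\Big).$$
Lemma 3 gives $\mathbb E(Z_1^2+Z_2^2)\le(2KN_0^2\|\theta\|^2+\lambda^2)/\rho^2$, and (2.3) gives $8AJ/\rho\le1/(4K)$. With property 3 of Lemma 1, the contribution is therefore at most
$$2\rho A\sum_j(s_j^2+c_j)-2G+\tfrac12N_0^2\|\theta\|^2+\frac{\lambda^2}{4K}.\tag{2.10}$$

*Anchors.* Let $y$ be a random anchor. Put $\zeta=\langle y,\theta\rangle$ and $X=\alpha+\langle y,\xi\rangle+\zeta\pm\lambda/N_0$. By (2.9), the anchors and their negatives contribute $2N_0^2\,\mathbb E|X|$.

Since $|\langle y,\xi\rangle|\le2$ and $|\zeta|\le8+\zeta^2/32$, we have $-X\le20-\alpha+\zeta^2/32$. For $\alpha\ge0$, we also have $(K-\alpha)^2/K\ge\max\{0,80-4\alpha\}$. Hence statement 3 of Lemma 3 yields
$$4\,\mathbb E\max\{0,-X\}\le\frac{(K-\alpha)^2}K+\tfrac12\|\theta\|^2.$$
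Now use $2|X|=2X+4\max\{0,-X\}$ and $\mathbb EX=\alpha+\langle\xi,\xi+\theta\rangle$. The contribution of the anchors and their negatives is at most
$$N_0^2\Big(K+\|\xi\|^2+\frac{\alpha^2}K+\|\xi+\theta\|^2-\tfrac12\|\theta\|^2\Big).\tag{2.11}$$

Adding (2.10) and (2.11) and subtracting (2.7) proves Lemma 5.

## 3. NONEXISTENCE OF FASTER SCHEMES

For a nonempty proper subset $\mathcal C\subset\mathcal Z$, put
$$z=\sum_{y\in\mathcal C}y,\qquad l=|\mathcal C|-M,\qquad V(\mathcal C)=\frac{\|z\|^2}{1-l^2/M^2}.$$
Since the points of $\mathcal Z$ sum to zero, $V(\mathcal C)=V(\mathcal Z\setminus\mathcal C)$. For the same reason, the objective of Problem 2 on $\mathcal Z$ equals $\sum_{y\in\mathcal Z}\|y\|^2-2V(\mathcal C)/M$.

**Lemma 6.** *If $\varphi$ is satisfiable, then $V(\mathcal C)\ge R-G$ for some $\mathcal C$ of size $M$. If $\nu(\varphi)\ge\gamma v$, then $V(\mathcal C)\le R-2G$ for every nonempty proper subset $\mathcal C$.*

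**Proof.** In the first case, take $u$ from Lemma 4. From each pair $\pm y$ choose a point whose inner product with $u$ is nonnegative. The chosen points form a set of size $M$, and
$$\|z\|^2\ge2\langle z,u\rangle-\|u\|^2=F(u,0)\ge R-G.$$

Consider the second case. By (2.2) and (2.3), both $2\rho A\sum_jc_j$ and $2G$ lie between 0 and $\rho^2T^2\le N_0^2$. Hence
$$79N_0^2\le R-2G\le82N_0^2.\tag{3.1}$$
Add the numbers $\langle y,z\rangle+\lambda$ over $\mathcal C$ and subtract them over its complement. The result is $2\|z\|^2+2l\lambda$, so $\|z\|^2+2l\lambda\le F(z,\lambda)$.

If $|l|\le N_0/8$, apply Lemma 5 with $\lambda=Kl$. Using (3.1), we get
$$\|z\|^2\le R-2G-\tfrac74Kl^2\le(R-2G)(1-l^2/M^2),$$
as required. This includes the case $l=0$, the only one needed for Problem 1.

If $|l|>N_0/8$, then by (2.5) and passing to the complement we may assume $|\mathcal C|\le8M/9$. Let $\theta\perp e$ be a unit vector. For a test point,
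$$\langle y,\theta\rangle^2\le3\big(\langle Ua_j,\theta\rangle^2+\zeta_1^2+\zeta_2^2\big).$$
By Lemmas 1 and 3, the sum of these squares over the test points is at most $6TA(\kappa L+2KJ)\le N_0$. The sum over the anchors is at most $4N_0$. Thus $\sum_{y\in\mathcal Z}\langle y,\theta\rangle^2\le10M$.

The component of each point along $e$ has length at most $\sqrt K$. Applying the Cauchy–Schwarz inequality to the component of $z$ orthogonal to $e$, we obtain $\|z\|^2\le K|\mathcal C|^2+10M|\mathcal C|$. Therefore
$$V(\mathcal C)\le M^2\,\frac{K|\mathcal C|+10M}{2M-|\mathcal C|}\le73M^2\le79N_0^2\le R-2G.$$
This proves Lemma 6.

**Lemma 7.** *There is a constant $C_0\ge1$ with the following property. Given $\varphi$ of size $v$, integers $1\le k\le v$ and $D\ge1$, and $\gamma\in[1/v,1]$, one can construct in time $(v2^k)^{O(1)}$ a set $\mathcal Y\subseteq\{0,\dots,D\}^{q_0}$ of even size $N\ge2^k$, where*
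$$q_0\le C_0\Big(\frac vk+\frac k{\log(D+1)}\Big).\tag{3.2}$$
*Provided that*
$$C_0\,q_0\,2^{28k}\,\varepsilon\le\gamma^3,\tag{3.3}$$
*the value of any $(1+\varepsilon)$-approximate solution of Problem 1 with $M=N/2$, or of Problem 2, distinguishes $\nu(\varphi)=0$ from $\nu(\varphi)\ge\gamma v$.*

**Proof.** Let $\mathcal Y$ be the image of $\mathcal Z$ under the injective map
$$y\mapsto\tfrac{B-1}2(\mathbf 1+y,\ \mathbf 1-y),$$
where $\mathbf 1$ now has length $q_1$. Then $\mathcal Y\subseteq\{0,\dots,B-1\}^{q_0}$ with $q_0=2q_1$.

We have $L=O(d)$, $J=O(v)$, and $P=O(2^{13k}/\gamma)$. Since $\log(1/\gamma)\le\log v\le d+k$, both $p$ and $g$ are $O(d+k/\log B)$. As $\log B\ge\frac12\min\{\log(D+1),k\}$, this gives (3.2). The number of points is at least $P\ge2^k$. It is at most $(v2^k)^{O(1)}$, as is the time needed to list the points and compute $R$ and $G$.

Identify a subset $\mathcal C$ of $\mathcal Z$ with its image. After division by $(B-1)^2/2$, the objectives of Problems 1 and 2 on $\mathcal Y$ are, respectively,
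$$q_1M+\sum_{y\in\mathcal Z}\|y\|^2-\frac{V(\mathcal C)}M\qquad\text{and}\qquad\sum_{y\in\mathcal Z}\|y\|^2-\frac{2V(\mathcal C)}M.$$
Both are at most $3q_1M$. By Lemma 6, a $(1+\varepsilon)$-approximate solution has $V(\mathcal C)\ge R-G-3q_1M^2\varepsilon$ if $\varphi$ is satisfiable. It has $V(\mathcal C)\le R-2G$ if $\nu(\varphi)\ge\gamma v$. The two cases are thus distinguished when $3q_1\varepsilon<G/M^2$.

Finally, $M\le2N_0$ and $\kappa L=O(v)$, so
$$\frac G{M^2}\ge\frac{4\gamma v}{9\kappa L(B-1)^2P^2}=\Omega(\gamma^32^{-28k}).$$
This proves Lemma 7.

To state a lower bound in three parameters, we let them vary along a sequence. A *regime* is a sequence $(q_t,\varepsilon_t,D_t)$, $t=1,2,\dots$, computable in time polynomial in $t$, such that
$$q_t\to\infty,\qquad q_t\varepsilon_t\le1,\qquad E_t=E(q_t,\varepsilon_t,D_t)=\Theta(t).$$
The last condition says that the sequence is indexed by the size of its exponent and has no large gaps.

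**Theorem 1.** *Fix a regime. Assume Gap-ETH, or assume ETH and $\varepsilon_t\le q_t^{-5}$ for all $t$. Then there is $c>0$ such that no algorithm finds, for all $t$ and all sets $\mathcal Y\subseteq\{0,\dots,D_t\}^{q_t}$, a $(1+\varepsilon_t)$-approximate solution of Problem 1 in time $2^{cE_t}(q_tN)^{O(1)}$. This holds even for $M=N/2$. The same statement holds for Problem 2.*

**Proof.** Let $\delta>0$ be a small constant with $1/\delta$ an integer. Given a formula of large size $v$, choose $t=\Theta(v)$ with $E_t\ge v/\delta^2$. Omit the index $t$, and put
$$\chi=E/q\ge1,\qquad k=\lceil\delta\chi\rceil.$$
Since $q\to\infty$, we have $k=o(v)$. Apply Lemma 7, taking for $\gamma$ the constant of Gap-ETH in the first case and $1/v$ in the second.

We have $v/k\le\delta q$ and, by (1.3), $k/\log(D+1)\le\delta q+1$. Hence $q_0\le3C_0\delta q\le q$ for small $\delta$ and large $v$. Append zero coordinates to reach dimension $q$.

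It remains to check (3.3). Its left-hand side is at most
$$3\cdot2^{28}C_0^2\,\delta\,2^{28\delta\chi}\,q\varepsilon.\tag{3.4}$$
From $q\varepsilon\le1$ and (1.3) we get $q\varepsilon\le2^{1-\chi}$. For constant $\gamma$, expression (3.4) is therefore at most $\gamma^3$ once $\delta$ is small enough.

In the second case, $q\varepsilon\le q^{-4}$, so
$$q\varepsilon\le q^{-3}(q\varepsilon)^{1/4}\le2q^{-3}2^{-\chi/4}.$$
Also $1/\gamma=v\le q\chi$. For $\delta\le1/224$, the ratio of (3.4) to $\gamma^3$ is $O(\delta\chi^32^{-\chi/8})=O(\delta)$. So (3.3) again holds for small $\delta$.

The instance has size $2^{o(v)}$ and is built in time $2^{o(v)}$. An algorithm as in the statement would distinguish the two kinds of formulas in time $2^{O(cv)+o(v)}$. For small $c$, this contradicts the hypothesis and proves Theorem 1.

**Corollary 1.** *For each of Problems 1 and 2 on subsets of $\{0,1\}^q$, the following statements hold.*

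1. *Under ETH, exact solution requires time $2^{\Omega(q^2)}$.*
2. *Under ETH, there is no FPTAS even on instances with $q=O(\log N)$.*
3. *Under Gap-ETH, there is no scheme with running time $2^{o(1/\varepsilon)}(qN)^{O(1)}$.*

**Proof.** For statement 1, use the regime $q_t=\lceil\sqrt t\,\rceil$, $\varepsilon_t=2^{-5q_t}$, $D_t=1$. For statement 3, use $q_t=t$, $\varepsilon_t=1/t$, $D_t=1$.

For statement 2, apply Lemma 7 with $k=\lceil\sqrt v\,\rceil$, $D=1$, and $\gamma=1/v$. Then $q_0=O(k)=O(\log N)$, while $N$ and the required $1/\varepsilon$ are $2^{O(\sqrt v)}$. An FPTAS would decide satisfiability in time $2^{O(\sqrt v)}$. This proves Corollary 1.

## 4. GEOMETRIC BASIS OF THE ALGORITHM

Let $\mathcal B_M(x,\mathcal Y)$ consist of $M$ points of $\mathcal Y$ with the largest inner products with $x$. This set and its objective value can be found in $O(qN)$ operations.

**Lemma 8** (see [1, Lemma 4]). *If $\mathcal C^*$ is optimal for Problem 1, then every $x\in\mathbb R^q$ satisfies*
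$$S(\mathcal B_M(x,\mathcal Y))\le S(\mathcal C^*)+M\|x-\bar y(\mathcal C^*)\|^2.$$

The possible centroids are covered by cubes in [1] and by balls in [5]. We use ellipsoids and discard their short axes, in the spirit of principal component reduction for $k$-means [19]. Put
$$\Lambda=\Big(1+\frac{308}{q\varepsilon}\Big)^{q/2}\le\exp(154/\varepsilon).$$

**Lemma 9.** *Let $r_1,\dots,r_N\in\mathbb R^q$ satisfy $\sum_n\|r_n\|^2=S_0>0$, and let $0<\varepsilon\le1$ and $1\le M\le N$. In $O(q^2N+q^4\Lambda)$ operations one can construct a set $\mathcal D$ of at most $\Lambda$ points such that the mean of any $M$ of the vectors $r_n$ is within distance $\varrho=\sqrt{\varepsilon S_0/(2M)}$ of $\mathcal D$.*

**Proof.** The matrix $\Sigma=(M\varrho^2)^{-1}\sum_nr_nr_n^{\top}$ has trace $2/\varepsilon$. Write the mean of $M$ of the vectors as $\varrho z$. By the Cauchy–Schwarz inequality, $\langle z,\theta\rangle^2\le\theta^\top\Sigma\theta$ for all $\theta$.

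A Jacobi rotation that annihilates a largest off-diagonal entry multiplies the sum of squares of the off-diagonal entries by at most $1-2/q^2$. After $O(q^2\log(2/\varepsilon))$ rotations, we obtain an orthonormal basis in which this sum is at most $1/16$. Work in that basis, and put $\mu_i=\Sigma_{ii}+1/4$. Then $\theta^\top\Sigma\theta\le\sum_i\mu_i\theta_i^2$. Taking $\theta_i=z_i/\mu_i$ gives
$$\sum_iz_i^2/\mu_i\le1.\tag{4.1}$$

Let $I=\{i:\mu_i>1/2\}$ and $m=|I|$. Then $\sum_{i\in I}\mu_i\le4/\varepsilon$, and (4.1) gives $\sum_{i\notin I}z_i^2\le1/2$. If $m=0$, take $\mathcal D=\{0\}$.

Otherwise, consider the lattice $(2m)^{-1/2}\mathbb Z^I$ and the ellipsoid
$$\mathcal E=\Big\{x\in\mathbb R^I:\ \sum_{i\in I}x_i^2/\mu_i\le1\Big\}.$$
Let $\mathcal D$ consist of the lattice nodes in $\mathcal E$, extended by zeros and multiplied by $\varrho$. Rounding the coordinates $z_i$, $i\in I$, toward zero gives a node in $\mathcal E$. Its squared distance from $z$ is at most $1/2+1/2=1$, as required.

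The lattice cells centered at these nodes have circumradius $1/(2\sqrt2)$, and $\mathcal E$ contains the ball of radius $1/\sqrt2$. The cells therefore lie in $\frac32\mathcal E$. The unit ball in $\mathbb R^m$ has volume at most $(2\pi\mathrm e/m)^{m/2}$. Comparing volumes and using the inequality of arithmetic and geometric means, we find
$$|\mathcal D|^2\le\Big(\frac94\cdot\frac{2\pi\mathrm e}m\cdot\frac4{m\varepsilon}\cdot2m\Big)^m\le\Big(\frac{308}{m\varepsilon}\Big)^m\le\binom qm\Big(\frac{308}{q\varepsilon}\Big)^m\le\Lambda^2.$$

Forming $\Sigma$ takes $O(q^2N)$ operations. The rotations take $O(q^4\log(2/\varepsilon))=O(q^4\Lambda)$ operations, since $\Lambda^2\ge308/\varepsilon$. The nodes can be listed coordinate by coordinate, because every feasible prefix extends by zeros. Listing them and returning to the original basis takes $O(q^2\Lambda)$ operations. This proves Lemma 9.

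## 5. APPROXIMATION ALGORITHM

The algorithm subtracts from each point its center in a 2-approximate solution and applies Lemma 9 to the differences. It then guesses how many points the optimal cluster shares with the approximate one.

**Algorithm $\mathcal A$**

*Input:* $\mathcal Y$, $M$, and $\varepsilon\in(0,1]$.

**Step 1.** Find a 2-approximate solution $\mathcal C_0$ by the algorithm of [2]. Put $x_0=\bar y(\mathcal C_0)$ and $S_0=S(\mathcal C_0)$. If $S_0=0$, output $\mathcal C_0$ and stop.

**Step 2.** Put $r_y=y-x_0$ for $y\in\mathcal C_0$ and $r_y=y$ for the other points. Construct the set $\mathcal D$ of Lemma 9 for these vectors.

**Step 3.** For every $z\in\mathcal D$ and $i=0,\dots,M$, evaluate $S$ on $\mathcal B_M(\frac iMx_0+z,\mathcal Y)$.

**Step 4.** Output the best set found.

**Theorem 2.** *For every $\mathcal Y\subset\mathbb R^q$ and $0<\varepsilon\le1$, algorithm $\mathcal A$ returns a $(1+\varepsilon)$-approximate solution of Problem 1 in*
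$$O\Big(q^4N^2\Big(1+\frac{308}{q\varepsilon}\Big)^{q/2}\Big)$$
*operations. For $\mathcal Y\subseteq\{0,\dots,D\}^q$, such a solution can be found in $2^{O(E(q,\varepsilon,D))}q^4N^2$ operations.*

**Proof.** Let $\mathcal C^*$ be optimal and put $i=|\mathcal C^*\cap\mathcal C_0|$. Then
$$\bar y(\mathcal C^*)=\frac iMx_0+\frac1M\sum_{y\in\mathcal C^*}r_y.$$
By Lemma 9, some point tried at Step 3 lies within $\varrho$ of this centroid. By Lemma 8, the output has value at most
$$S(\mathcal C^*)+\varepsilon S_0/2\le(1+\varepsilon)S(\mathcal C^*).$$
Steps 1, 2, and 3 take $O(qN^2)$, $O(q^2N+q^4\Lambda)$, and $O(qN^2\Lambda)$ operations, respectively.

Now let $\mathcal Y\subseteq\{0,\dots,D\}^q$. By (1.1), $MS(\mathcal C)$ is an integer not exceeding $qN^2D^2$. Since $N\le(D+1)^q$, the relative error $\varepsilon_0=q^{-1}(D+1)^{-2q-2}$ forces an exact solution. Run the algorithm with $\max\{\varepsilon,\varepsilon_0\}$ in place of $\varepsilon$. As $\log(1+308a)\le308\log(1+a)$ for $a\ge0$, we then have $\log\Lambda=O(E)$. This proves Theorem 2.

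**Remark 1.** For rational input, the bounds also hold for bit operations, up to a polynomial in the input length. In Lemma 9 it suffices to use rational rotations with $O(\log(2q/\varepsilon))$-bit entries that at least halve the chosen off-diagonal entry. All later comparisons involve only one square root, namely $\varrho/\sqrt{2m}$, and can be made exactly.

**Remark 2.** Trying every $M$ extends Theorem 2 to the version of Problem 1 with unknown cluster sizes, at the cost of a factor $N$.

The bound $2^{O(E)}(qN)^{O(1)}$ also holds for Problem 2. The best pair $x_0,x_1$ of input points, used as centers, has cost $S_0$ at most twice the optimum (see [1, Lemma 2]). Let $r_y$ be the difference between $y$ and the nearer of these centers. For every $M\le N/2$, apply Lemma 9 with $\varepsilon/2$ and try the nearest-center partitions for all pairs
$$x=\frac{ix_0+(M-i)x_1}M+z,\qquad x'=\frac{\sum_{y\in\mathcal Y}y-Mx}{N-M},\qquad0\le i\le M,\quad z\in\mathcal D.$$
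If $M$ is the size of the smaller optimal cluster, some $x$ is within $\varrho$ of its centroid. Then $x'$ is within $M\varrho/(N-M)$ of the other centroid, so the excess cost is at most $2M\varrho^2=\varepsilon S_0/2$. For integer data, distinct objective values differ by at least $N^{-4}$. Hence $\varepsilon$ can again be truncated at $q^{-1}(D+1)^{-O(q)}$.

## CONCLUSIONS

For 2-clustering with a given center and given cluster sizes, and also for 2-means, a $(1+\varepsilon)$-approximate solution on a subset of $\{0,\dots,D\}^q$ can be found with time exponent $O(E(q,\varepsilon,D))$. For growing dimension $q\le1/\varepsilon$, this order is optimal under Gap-ETH, and under ETH if $\varepsilon\le q^{-5}$. Under these hypotheses, Boolean data require an exponent of the same order as arbitrary real data for all $q\le1/\varepsilon\le2^q$.

The constant factors in the exponent are not determined here. In particular, the best constant $c$ for which the Boolean case can be solved exactly in time $2^{(c+o(1))q^2}$ remains unknown. For the problem with a given center and unknown cluster sizes, only the upper bound has been proved.
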